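# On Random Binary Patterns, Fast-Learning ART 1 and ART 1ₘ Reach the Rate–Distortion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The ART 1ₘ algorithm replaces the division in the ART 1 choice function by a subtraction. Its authors studied the effect of this change by simulation on random patterns. This paper treats the question analytically, for fast learning, a large number $M$ of pixels, and a stream of $n=e^{\tau M}$ independent patterns of density $p$, with either independent pixels or constant weight. Both algorithms have a sharp threshold $R$. For $0<\tau<R$, outside a discrete set of jump points, the number of categories is asymptotic to $n/k$ for an explicit integer $k$, and almost every presentation changes the memory. For $\tau>R$, only a vanishing fraction of the presentations change it. The threshold is Shannon's rate–distortion function at the fidelity that the network enforces. The two algorithms share these laws at every vigilance exactly when their parameters satisfy $\max\{\alpha,1/p\}=\lim\,(L-1+M)/(pM)$. For constant weight patterns the laws hold even if the winner is picked arbitrarily among the nodes that pass vigilance and score at least as high as an uncommitted node.*

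**Keywords**—Adaptive resonance theory (ART), Choice functions, Category proliferation, Average-case analysis, Rate–distortion theory.

## 1. INTRODUCTION

The ART 1 network of Carpenter and Grossberg (1987) clusters binary patterns as they arrive. It stores one template per category and learns by erasing pixels from templates. Its choice function contains a division, which is costly in hardware. Serrano-Gotarredona and Linares-Barranco (1996) replaced the division by a subtraction and showed that the resulting algorithm, ART 1ₘ, keeps the qualitative properties of the original. Related subtractive functions were proposed by Carpenter and Gjaja (1994).

The quantitative comparison was left to simulations with 10 random patterns of 25 pixels. These suggested that the two algorithms form similar numbers of categories and that the new parameter $\alpha$ has more influence than the old parameter $L$. They also suggested that the best $\alpha$ for a given $L$ hardly depends on the vigilance $\rho$. Behind these experiments lies a basic question: how many nodes and examples does the network need, and how does that compare with the best possible memory?

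The existing theory concerns arbitrary training lists. Georgiopoulos et al. (1990, 1991) bounded the number of list presentations for small $L$. They later disproved the N-N-N conjecture of Carpenter and Grossberg for certain large $L$ (Georgiopoulos et al., 1992), and a very large choice parameter was studied for Fuzzy ART by Georgiopoulos et al. (1999). Moore (1989) described how the erosion of templates makes categories proliferate. Brito da Silva et al. (2019) survey the field. We know of no earlier asymptotic law for either algorithm on random patterns.

We let the number $M$ of pixels grow and present $n=\lceil e^{\tau M}\rceil$ independent patterns of fixed density $p$. The patterns have independent pixels, as in the simulations, or constant weight. For fast learning with fixed $0<\rho<1$ we prove the following, where $R$ is an explicit constant.

- *The number of categories:* For $0<\tau<R$, outside a discrete set of values, almost every category is built from the same number $k$ of patterns. The count is asymptotic to $n/k$, and $k$ is a step function of $\tau$ (Theorem 1).
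- *A sharp learning threshold:* For $\tau<R$ almost every presentation changes the memory. For $\tau>R$ almost none does (Theorem 2).
- *Optimality:* No memory with exponentially fewer than $e^{RM}$ templates represents the patterns with the same fidelity (Theorem 3). Both algorithms therefore attain the optimal exponent.
- *The adjustment between the parameters:* The two algorithms obey the same laws when $\alpha$ equals the limit of $(L-1+M)/(pM)$, whatever the vigilance (Corollary 1).
- *Tolerance of the winner-take-all:* For constant weight patterns the ranking of committed nodes against one another is irrelevant to these laws. Only the vigilance test and the comparison with an uncommitted node matter.

Adaptive schemes that approach the bound of Shannon (1959) are known in data compression (Zhang & Wei, 1996; Kontoyiannis, 1999; Zamir & Rose, 2001). They were designed for that purpose and use randomly generated codewords or databases. ART has no randomness of its own, never discards a node, and cannot restore an erased pixel. Its templates also depend on one another through the competition. We deal with this dependence by adapting the selection argument of Kleitman and Winston (1982), which underlies the container method in combinatorics.

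Section 2 reduces both algorithms to one model. Section 3 states and proves the main theorems. Section 4 compares $\alpha$ with $L$, and Section 5 treats repeated lists and chips with finitely many nodes. An elementary lemma is proved in the Appendix.

## 2. FROM THE TWO CHOICE FUNCTIONS TO A COMMON MODEL

We identify patterns and templates with subsets of $\{1,\dots,M\}$. For a pattern $I$ and a template $z$, write $m=|I|$ (the *weight* of $I$), $b=|z|$ and $a=|I\cap z|$. The choice functions are

$$
\text{ART 1: }\ T=\frac{La}{L-1+b},\qquad\qquad \text{ART 1}_m\text{: }\ T=L_Aa-L_Bb+L_M, \tag{1}
$$

with $L>1$, $L_B>0$ and $\alpha=L_A/L_B>1$. An uncommitted node has $b=M$. Initially all nodes are uncommitted, and until Section 5 their supply is unlimited. Among the nodes with $a\ge\rho m$, one with the largest $T$ wins, and its template becomes $I\cap z$. Ties with an uncommitted node go to the committed node.

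Call a committed node, or its template, *admissible* for $I$ if it passes vigilance and scores at least as high as an uncommitted node. By eqn (1), this means

$$
a\ \ge\ A(m,b):=\max\Big\{\rho m,\ m-\frac{M-b}{\alpha_m}\Big\}, \tag{2}
$$

where $1/\alpha_m=1/\alpha$ for ART 1ₘ and $1/\alpha_m=m/(L-1+M)$ for ART 1. Both algorithms thus have the following form.

> If no committed node is admissible for $I$, a new node is committed with template $I$. Otherwise a *selection rule* picks an admissible node, whose template $z$ becomes $I\cap z$.

We allow any selection rule. It may be randomized and may use the whole past, but it does not see future patterns.

For $m\ge1$, the inequality $s\ge A(m,s)$ is equivalent to

$$
s\ \ge\ r(m):=\max\Big\{\rho m,\ \frac{\alpha_m m-M}{\alpha_m-1}\Big\}. \tag{3}
$$

Since $A(m,b)$ is nondecreasing in $b$, every selection rule has two properties.

**(P1)** After a node learns a pattern of weight $m$, its template has at least $r(m)$ pixels.

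**(P2)** A template $w\subseteq I$ is admissible for $I$ if and only if $|w|\ge r(|I|)$.

The rules of ART 1 and ART 1ₘ have one more.

**(S)** If a nonempty pattern $I$ changes a committed template to $z'$, then $|z'|>|w|$ for every template $w\subseteq I$ that was in the memory.

Indeed, write $T=T(a,b)$. The changed template had $b>a=|z'|>0$. If $|w|\ge a$, then $w$ passes vigilance and $T(|w|,|w|)\ge T(a,a)>T(a,b)$, so the changed template could not have won.

Now fix $0<p<1$ and $0<\rho<1$, and let $M\to\infty$. For ART 1ₘ, fix $\alpha$. For ART 1, assume that $(L-1)/M\to\lambda\in[0,\infty)$, which includes every fixed $L$, and *define* $\alpha=(1+\lambda)/p$. The patterns $I_1,I_2,\dots$ are drawn independently from one of two sources.

(a) *Bernoulli source:* each pixel is on with probability $p$, independently.

(b) *Constant weight source:* the pattern is uniform among those of weight $\lfloor pM\rfloor$.

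A weight $m$ that the source can produce, or a pattern of that weight, is *typical* if $|m-pM|\le M^{3/5}$. We write $P_m$ for the uniform distribution on patterns of weight $m$. For typical $m$ we have $\alpha_m\to\alpha$ and $r(m)=\theta M+o(M)$, where

$$
\theta=\max\Big\{\rho p,\ \frac{\alpha p-1}{\alpha-1}\Big\}\in(0,p). \tag{4}
$$

Let $r_{\min}$ and $r_{\max}$ be the extreme values of $r(m)$ over typical $m$. The function $r$ has bounded slope there, so $r_{\max}-r_{\min}=O(M^{3/5})$.

Let $h(x)=-x\ln x-(1-x)\ln(1-x)$, and put

$$
F(x,y)=h(p)-y\,h\Big(\frac xy\Big)-(1-y)\,h\Big(\frac{p-x}{1-y}\Big). \tag{5}
$$

This is the exponential cost for a typical pattern to share $xM$ pixels with a template of $yM$ pixels. Define

$$
\sigma_1=p,\qquad \sigma_{j+1}=\max\Big\{p\sigma_j,\ \rho p,\ p-\frac{1-\sigma_j}{\alpha}\Big\},\qquad R_j=F(\sigma_{j+1},\sigma_j), \tag{6}
$$

$$
R=F(\theta,\theta)=h(\theta)-p\,h(\theta/p). \tag{7}
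$$

We will see that $\sigma_jM$ is the size of a template built from $j$ patterns, and that $e^{R_jM}$ is the time scale on which it receives the next one.

**Lemma 1.**

(a) *The $\sigma_j$ are nonincreasing and tend to $\theta$. If $\sigma_j>\theta$, then $\sigma_{j+1}<\sigma_j$.*

(b) *The $R_j$ are nondecreasing and tend to $R>0$. If $\sigma_j=\theta$, then $R_j=R$.*

(c) *Let $m$ be typical and $|z|=\sigma_jM+o(M)$. The $P_m$-probability that $z$ is admissible is at most $e^{-R_jM+o(M)}$. For each $\gamma>0$ there is $c>0$ such that, for large $M$, the probability that $z$ is admissible and $\big||I\cap z|-\sigma_{j+1}M\big|>\gamma M$ is at most $e^{-(R_j+c)M}$. Each possible overlap value $\sigma_{j+1}M+o(M)$ has probability $e^{-R_jM+o(M)}$.*

(d) *If $m$ is typical and $|z|=yM+o(M)\le m$, then $P_m(I\supseteq z)=e^{-F(y,y)M+o(M)}$. The function $F(y,y)$ is continuous and strictly increasing on $[0,p]$.*

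## 3. ON THE BEHAVIOR OF THE TWO ALGORITHMS FOR RANDOM PATTERNS

### A. The Two Regimes

Fix $\tau>0$ and let $n=\lceil e^{\tau M}\rceil$. Let $K(n)$ be the number of committed nodes after $n$ presentations. A presentation *writes* a node if it commits the node or strictly shrinks its template. Let $C(n)$ be the number of the first $n$ presentations that write some node. A node is written at most $M+1$ times, so

$$
K(n)\le C(n)\le (M+1)K(n). \tag{8}
$$

**Theorem 1.** *Let $\tau<R$ and $\tau\ne R_j$ for all $j$. Let $k$ be the least index with $R_k>\tau$. For either source and any selection rule,*

$$
K(n)/n\to1/k\quad\text{and}\quad C(n)/n\to1\qquad\text{in probability.}
$$

*With probability tending to one, all but $o(n)$ nodes have been written exactly $k$ times and have $\sigma_kM+o(M)$ pixels.*

The conclusion $C(n)/n\to1$ holds for every $\tau<R$, including the values $R_j$.

**Theorem 2.** *Let $\tau>R$.*

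(a) *For the constant weight source and any selection rule, there is $c>0$ such that $\mathbb E\,C(n)\le ne^{-cM}$ for large $M$.*

(b) *For the Bernoulli source and any selection rule with property (S), $\mathbb E\,C(n)\le n\exp(-M^{1/6})$ for large $M$.*

*In particular, both parts apply to ART 1 and to ART 1ₘ.*

### B. The Limit for Any Memory

A pattern that writes no node contains an admissible template. If the pattern is typical, this template has at least $\theta M-o(M)$ pixels, by (P2). The classical covering bound shows what such fidelity must cost.

**Theorem 3.** *Let $\mathcal Z$ be any family of templates with at least $\theta M-o(M)$ pixels each. Suppose that a pattern from either source contains a member of $\mathcal Z$ with probability bounded away from zero. Then $|\mathcal Z|\ge e^{RM-o(M)}$.*

*Proof.* By Lemma 1(d), a typical pattern contains a given member with probability at most $e^{-RM+o(M)}$. Atypical patterns have probability $o(1)$. Sum over $\mathcal Z$. □

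The number $R$ is the least mutual information between a Bernoulli($p$) bit $X$ and a bit $Z\le X$ with $\Pr(Z=1)\ge\theta$. It is thus the rate–distortion function for reproductions that may only erase pixels.

Theorem 2 shows that ART attains it. For any $\tau>R$, stop the network at a uniformly random time before $n$. It has fewer than $n$ nodes, and with probability tending to one the next pattern contains a template of at least $\theta M-o(M)$ pixels.

### C. Self-Blocking

The proofs of Theorems 1 and 2 rest on one observation. A template that stays unchanged prevents the patterns near it from committing new nodes. It should therefore be impossible for many templates to stay unchanged for long. Because the network itself determines which templates survive, we need an argument that covers every choice it could make.

Put $\delta=\exp(-M^{1/5})$. We say that *few* nodes have a property if their expected number is at most $M^{O(1)}\delta n$. All $o(M)$ terms below are deterministic, and uniform over the weights and sizes considered. Statements are meant for large $M$.

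The write times of a node, up to time $n$, are denoted $t_1<t_2<\cdots$. Its template after the $i$th write is $z_i=I_{t_1}\cap\dots\cap I_{t_i}$. Different nodes have disjoint sets of write times. A node is *clean* if all the patterns that write it are typical. By the inequality of Hoeffding (1963), a pattern is atypical with probability at most $2\delta^2\le\delta$. Hence all but few nodes are clean.

**Lemma 2.** *Fix a weight $m$, a number $0<\varepsilon\le1$, and integers $D\ge0$ and $W$ with $M^2/(\varepsilon\delta)\le W\le n$. Assign to each template $z$ a set $\Gamma(z)$ of patterns of weight $m$. In a fixed interval of at most $W$ times, let a random set of times be marked. Suppose that each marked time $t$ has $|I_t|=m$ and carries a template $\zeta_t$, and that:*

(i) *$I_{t'}\notin\Gamma(\zeta_t)$ whenever $t$ and $t'>t+D$ are marked;*

(ii) *for every deterministic nonincreasing sequence $(V_t)$ of sets of patterns of weight $m$, with probability at least $1-e^{-\delta W}$, fewer than $\delta W$ marked times satisfy*

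$$
I_t\in V_{t-D}\quad\text{and}\quad P_m\big(\Gamma(\zeta_t)\cap V_t\big)<\varepsilon. \tag{9}
$$

*Then the expected number of marked times is at most $3\delta W$.*

*Proof.* Scan the marked times in increasing order and select some of them, as follows. Let $V_t$ consist of the patterns of weight $m$ that lie outside $\Gamma(\zeta_u)$ for every selected $u<t$. Select the marked time $t$ if $P_m(\Gamma(\zeta_t)\cap V_t)\ge\varepsilon$.

Each selection removes measure at least $\varepsilon$, so at most $1/\varepsilon$ times are selected. By (i), every marked $t$ has $I_t\in V_{t-D}$. Hence every unselected marked time satisfies eqn (9) for this sequence.

The sequence is determined by at most $1/\varepsilon$ pairs $(u,\zeta_u)$. Since $\ln W=O(M)$ and $\delta W\ge M^2/\varepsilon$, the number of possible sequences is at most

$$
(W2^M+1)^{1/\varepsilon}\le e^{\delta W/2}.
$$

Apply (ii) to all of them. With probability at least $1-e^{-\delta W/2}\ge1-\delta$, there are at most $1/\varepsilon+\delta W\le2\delta W$ marked times. There are never more than $W$. □

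We will verify (ii) with the estimate

$$
\frac{(\delta W/8)^\ell}{\ell!}\le\Big(\frac e8\Big)^{\ell}\le e^{-\delta W},\qquad \ell=\lceil\delta W\rceil. \tag{10}
$$

### D. A Template Reaches the Set that Its Pattern Came From

A *uniform pair of type $(m,b)$* consists of a pattern $I$ with law $P_m$ and a uniform $b$-element subset $z$ of $I$. Let $B(z)$ be the set of patterns of weight $m$ that contain $z$. We need bounds of the form

$$
\Pr\big(I\in V\ \text{ and }\ P_m(V\cap\Gamma(z))<\varepsilon\big)\le\kappa\qquad\text{for every set }V. \tag{11}
$$

**Lemma 3.** *Let $(I,z)$ be a uniform pair of type $(m,b)$, and let $0<\kappa\le1$.*

(a) *Eqn (11) holds with $\Gamma=B$ and $\varepsilon=\kappa P_m(B(z))$.*

(b) *Suppose that $m$ is typical, $\sigma_j>\theta$, $b=\sigma_jM+o(M)$ and $\kappa=e^{-o(M)}$. Let $\Gamma(z)$ be the set of patterns of weight $m$ for which $z$ is admissible. Then eqn (11) holds with some $\varepsilon=e^{-R_jM-o(M)}$.*

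*Proof.* (a) Given $z$, the pattern $I$ is uniform on $B(z)$. If $V$ occupies less than a fraction $\kappa$ of $B(z)$, then $I\in V$ has conditional probability less than $\kappa$.

(b) For an integer $0\le s\le b$, choose a uniform $s$-element subset $w$ of $z$, and then a uniform pattern $I'\in B(w)$. Let $\nu_z$ be the law of $I'$ given $z$. The overlap $|I'\cap z|$ is $s$ plus a hypergeometric variable, and its mean is

$$
f(s)=b-\frac{(b-s)(M-m)}{M-s}.
$$

We have $f(0)=bm/M$ and $f(b)=b$. Also $f'(s)=(M-m)(M-b)/(M-s)^2\in[0,1]$, because $s\le b\le m$. Put

$$
a_0=\max\{A(m,b),\,bm/M\}=\sigma_{j+1}M+o(M),\qquad G=\sqrt{M\ln(16/\kappa)}=o(M).
$$

Since $\sigma_{j+1}<\sigma_j$, we can fix $s$ with $a_0+G\le f(s)\le a_0+G+1$.

Hoeffding's bound for sampling without replacement states that a hypergeometric variable with at most $M$ draws differs from its mean by more than $G$ with probability at most $2e^{-2G^2/M}$. This is at most $\kappa/8$. So, except with probability $\kappa/8$, the overlap lies in $[a_0,\,a_0+2G+1]$.

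For each possible overlap in this range, the patterns with that overlap form a subset of $\Gamma(z)$. By Lemma 1(c), this subset has $P_m$-measure at least some $q=e^{-R_jM-o(M)}$. By symmetry, $\nu_z$ is constant on it. Therefore

$$
\nu_z(V)\le\frac\kappa8+\frac{P_m(V\cap\Gamma(z))}{q}.
$$

Take $\varepsilon=\kappa q/8$. Then $P_m(V\cap\Gamma(z))<\varepsilon$ implies $\nu_z(V)<\kappa/4$.

Now $\nu_z(V)$ is the average over $w$ of $g(w)=P_m(V\mid B(w))$. If this average is less than $\kappa/4$, then $g(w)<\kappa/2$ with conditional probability at least $1/2$, given $(I,z)$. Moreover $(I,w)$ is a uniform pair of type $(m,s)$. Part (a) gives

$$
\Pr\big(I\in V,\ \nu_z(V)<\kappa/4\big)\le2\Pr\big(I\in V,\ g(w)<\kappa/2\big)\le\kappa.\qquad\square
$$

### E. Almost Every Node Follows the Same Path

We will construct, by induction, integer windows $W_i\le e^{R_iM+o(M)}$ and tolerances $g_i=o(M)$, starting with $g_1=M^{3/5}$.

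A *$j$-chain* is a tuple of times $t_1<\dots<t_j\le n$ with the following properties, where $z_i=I_{t_1}\cap\dots\cap I_{t_i}$:

- every $I_{t_i}$ is typical, and $\big||z_i|-\sigma_iM\big|\le g_i$;
- for $i<j$, the set $z_i$ is admissible for $I_{t_{i+1}}$, and $t_{i+1}-t_i\le W_i$.

Whether a tuple is a chain depends only on the patterns at its own times. It does not depend on what the network does. Put $D_j=W_1+\dots+W_{j-1}$, so that $t_j-t_1\le D_j$.

With $t_1$ given, or with $t_j$ given, at most $W_1\cdots W_{j-1}$ tuples satisfy the gap conditions. By Lemma 1(c), each is a chain with probability at most $\prod_{i<j}e^{-R_iM+o(M)}$. Hence:

$$
\text{the expected number of $j$-chains with given $t_1$, or given $t_j$, is at most }\Lambda_j=e^{o(M)}. \tag{12}
$$

We take $\Lambda_j\ge1$ and set $\kappa_j=\delta/(16\Lambda_j)$. A node *starts with a $j$-chain* if it has at least $j$ write times and the first $j$ form a chain.

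**Lemma 4.** *Fix $j$, an index $i\in\{1,j\}$, and sizes $m$ and $b$. Suppose that $\Gamma$ and $\varepsilon\le1$ satisfy eqn (11) for type $(m,b)$ with $\kappa=\kappa_j$, and that $W$ is an integer with*

$$
\max\{M^2/(\varepsilon\delta),\ D_j/\kappa_j\}\le W\le n. \tag{13}
$$

*Let $\mathcal N$ be a random set of nodes, each starting with a $j$-chain that has $|I_{t_i}|=m$ and $|z_j|=b$. Suppose that*

$$
I_{t_i(v')}\notin\Gamma(z_j(v))\quad\text{whenever } v,v'\in\mathcal N\text{ and }D_j<t_i(v')-t_i(v)<W. \tag{14}
$$

*Then $\mathbb E|\mathcal N|\le6\delta n$.*

*Proof.* Divide the $n$ times into at most $2n/W$ intervals of length at most $W$. For each $v\in\mathcal N$, mark $t_i(v)$ and let it carry $z_j(v)$. We apply Lemma 2 to each interval, with $D=D_j$. Its condition (i) is eqn (14).

For (ii), fix $(V_t)$. Call a $j$-chain *bad* if $t_i$ lies in the interval, $|I_{t_i}|=m$, $|z_j|=b$, and eqn (9) holds with $t=t_i$ and $\zeta_t=z_j$.

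The source and the definition of a chain are invariant under permutations of the pixels. So, given that a tuple is a chain with these two sizes, $(I_{t_i},z_j)$ is a uniform pair of type $(m,b)$. By eqns (11) and (12), the expected number of bad chains is at most

$$
\Lambda_j\sum_t\big[P_m(V_{t-D}\setminus V_t)+\kappa_j\big]\le\Lambda_j(D+\kappa_jW)\le\delta W/8.
$$

Here we used that a pattern lies in $V_{t-D}\setminus V_t$ for at most $D$ values of $t$.

Tuples with disjoint times are bad independently. As in the lemma of Erdős and Tetali (1990), summing over families of $\ell$ disjoint tuples shows that $\ell$ disjoint bad chains exist with probability at most $(\delta W/8)^\ell/\ell!$. Different nodes give disjoint chains, so eqn (10) proves (ii). Each interval therefore contributes at most $3\delta W$ in expectation. □

**Lemma 5.** *Fix $J$, and suppose that $\sigma_j>\theta$ and $R_j<\tau$ for all $j<J$. The windows and tolerances can be chosen so that all but few nodes start with a $J$-chain.*

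*Proof.* Every clean node starts with a 1-chain. Suppose that all but few nodes start with a $j$-chain, where $j<J$.

Let $\Gamma$ and $\varepsilon$ be given by Lemma 3(b) with $\kappa=\kappa_j$. We use one value of $\varepsilon$ for all typical $m$ and all $b\le m$ within $g_j$ of $\sigma_jM$. Let $W_j$ be the least integer satisfying the left inequality of eqn (13). The $R_i$ are nondecreasing, so $W_j\le e^{R_jM+o(M)}\le n$.

Fix $m$ and $b$. Let $\mathcal N$ consist of the nodes that start with a $j$-chain having $|I_{t_1}|=m$ and $|z_j|=b$, and that have no write time in $(t_j,\,t_j+W_j]$. This includes nodes for which the stream ends before another write.

Suppose that $v,v'\in\mathcal N$ and $D_j<t_1(v')-t_1(v)<W_j$. Then $z_j(v)$ is in the memory when $v'$ is committed, so it is not admissible for $I_{t_1(v')}$. This is eqn (14) with $i=1$. Apply Lemma 4 and sum over $m$ and $b$. We find that all but few nodes are clean, start with a $j$-chain, and have a write time $t_{j+1}\le t_j+W_j$.

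It remains to control $|z_{j+1}|$. Fix $\gamma>0$. Count the $j$-chains that are followed, within $W_j$ steps, by a typical pattern for which $z_j$ is admissible and whose overlap with $z_j$ differs from $\sigma_{j+1}M$ by more than $\gamma M$. By eqn (12) and Lemma 1(c), their expected number is at most

$$
n\Lambda_jW_je^{-(R_j+c)M}\le\delta n
$$

for large $M$. As this holds for every fixed $\gamma$, it also holds for some sequence $\gamma_M\to0$. Take $g_{j+1}=\gamma_MM$. □

### F. Proof of Theorem 1

For $j<k$ we have $R_j<\tau<R$, and so $\sigma_j>\theta$ by Lemma 1(b). By Lemma 5, all but few nodes start with a $k$-chain.

If such a node is clean and is written again, then its template $z_k$ is admissible for a later typical pattern. The expected number of $k$-chains with this property is at most

$$
n\Lambda_k\cdot n\,e^{-R_kM+o(M)}\le\delta n,
$$

because $\tau<R_k$. So all but few nodes are written exactly $k$ times and have $\sigma_kM+o(M)$ pixels. Each remaining node is written at most $M+1$ times. It follows that $\mathbb E\,|C(n)-kK(n)|=o(n)$.

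A typical pattern that writes no node contains a template of at least $r_{\min}$ pixels. The memory has at most $n$ templates and is independent of the incoming pattern. By Lemma 1(d), a presentation therefore writes no node with probability at most $\delta+ne^{-RM+o(M)}$. This is $o(1)$ for every $\tau<R$. Thus $\mathbb E\,(n-C(n))=o(n)$, and Markov's inequality completes the proof. □

### G. Proof of Theorem 2

By eqn (8), the main task is to show that there are only few nodes in all. Choose $0<\eta<\min\{p-\theta,\,1/4\}$ so small that

$$
R'+h(2\eta)<\tau,\qquad\text{where }R'=F(\theta+\eta,\,\theta+\eta). \tag{15}
$$

Let $J$ be the first index with $\sigma_J\le\theta+\eta$. Then $J\ge2$. By Lemma 5, all but few nodes start with a $J$-chain.

From now on $\Gamma=B$. By Lemmas 3(a) and 1(d), eqn (11) holds with $\kappa=\kappa_J$ and some $\varepsilon\ge e^{-R'M-o(M)}$, for all typical $m$ and all $b$ within $g_J$ of $\sigma_JM$. Fix an integer $W\le e^{R'M+o(M)}$ satisfying eqn (13) with $j=J$.

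**(a) Almost every template falls below the floor $r(m)$ of its first pattern.**

Fix $m$ and $b$. Let $\mathcal N$ consist of the nodes that start with a $J$-chain having $|I_{t_1}|=m$ and $|z_J|=b$, and that still have at least $r(m)$ pixels after time $\min\{t_J+W,\,n\}$.

Suppose that $v,v'\in\mathcal N$ and $D_J<t_1(v')-t_1(v)<W$. When $v'$ is committed, the template of $v$ is a subset of $z_J(v)$ with at least $r(m)$ pixels. If $I_{t_1(v')}$ contained $z_J(v)$, that template would be admissible by (P2), and $v'$ would not be committed. So eqn (14) holds with $i=1$. By Lemma 4, few nodes belong to any of these sets $\mathcal N$.

For the constant weight source, (P1) shows that no template ever falls below $r(m)$. Hence there are only few nodes, and

$$
\mathbb E\,C(n)\le M^{O(1)}\delta n. \tag{16}
$$

For this source no pattern is atypical, and the argument so far has used only that $\delta\le1$ and $\delta=e^{-o(M)}$. So eqn (16) holds for every such sequence $\delta$, with the same polynomial factor.

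If Theorem 2(a) failed, then $x_M=\mathbb E\,C(n)/n$ would be $e^{-o(M)}$ along a subsequence. Taking $\delta=x_M\exp(-M^{1/5})$ there would contradict eqn (16). This proves Theorem 2(a).

For the Bernoulli source, a lighter pattern can push a template below the floor of a heavier one. The remaining steps use (S) to handle this, again with $\delta=\exp(-M^{1/5})$.

**(b) Almost every node receives a further, small write.**

Let $\mathcal N$ now consist of the nodes that start with a $J$-chain having $|I_{t_J}|=m$ and $|z_J|=b$, and that have no write time in $(t_J,\,t_J+W]$.

Suppose that $v,v'\in\mathcal N$ and $0<t_J(v')-t_J(v)<W$. The pattern $I_{t_J(v')}$ changes a committed template to one with $b$ pixels, while $z_J(v)$ is in the memory and also has $b$ pixels. By (S), that pattern does not contain $z_J(v)$. So Lemma 4 applies with $i=J$, and few nodes belong to any of these sets.

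Define the *age* of a node at time $t$ as $t-t_1$. Consider the last write of a node at or before time $\min\{t_J+W,\,n\}$, and call it the *entry write*. By steps (a) and (b), all but few nodes are clean and have an entry write that

- comes after the $J$th write;
- occurs at age at most $D_J+W\le e^{R'M+o(M)}$;
- leaves fewer than $r_{\max}$ pixels.

A clean node always keeps at least $r_{\min}$ pixels. So the entry write deletes at most $|z_J|-r_{\min}\le2\eta M$ pixels. All later writes together delete at most $\Delta=r_{\max}-r_{\min}=O(M^{3/5})$ pixels.

**(c) A small write is almost always followed by another.**

Fix a typical weight $m$, a size $s$, an integer $1\le d\le M$, and a power of two $X\le2n$. Put

$$
\varepsilon^*=\frac{\delta}{8X\binom Md},\qquad W^*=\Big\lceil\frac{M^2}{\varepsilon^*\delta}\Big\rceil,
$$

and suppose that $W^*\le n$. Mark a time $t$ if both of the following hold:

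- the pattern $I_t$ has weight $m$ and deletes $d$ pixels from a committed node of age at most $X$, leaving a template $\zeta_t$ with $s$ pixels;
- that node has no write time in $(t,\,t+W^*]$.

We apply Lemma 2 on intervals of length at most $W^*$, with $D=0$ and $\Gamma=B$. Condition (i) follows from (S), exactly as in step (b).

For (ii), fix $(V_t)$ and condition on everything before time $t$. At most $X$ committed nodes have age at most $X$. So at most $X\binom Md$ sets $\zeta$ can be obtained by deleting $d$ pixels from one of their templates.

Let $\mathcal A_t$ be the event that $I_t\in V_t\cap B(\zeta)$ for one of these sets with $P_m(V_t\cap B(\zeta))<\varepsilon^*$. Its conditional probability is at most $X\binom Md\varepsilon^*=\delta/8$. If $t$ is marked and satisfies eqn (9), then $\mathcal A_t$ occurs.

By successive conditioning, at least $\ell$ of the events $\mathcal A_t$ occur in the interval with probability at most

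$$
\binom{W^*}{\ell}(\delta/8)^\ell\le\frac{(\delta W^*/8)^\ell}{\ell!}.
$$

Eqn (10) now gives (ii). Summing over the intervals, the expected number of marked times is at most $6\delta n$.

There are $M^{O(1)}$ choices of $(m,s,d,X)$. For a write at age $x$, use the power of two with $x\le X<2x$. We conclude that all but few nodes have the following property.

> (∗) Suppose that a typical pattern deletes $d\ge1$ pixels from the node at age $x$, and that $x^+:=18\,x\,M^2\binom Md\delta^{-2}\le n$. Then the node has a later write time, which is at most $n$ and occurs at age at most $x^+$.

**(d) Conclusion.**

Suppose that a clean node has property (∗) and an entry write as in step (b). Apply (∗) repeatedly, starting from that write. The binomial factor for the entry write is at most $e^{h(2\eta)M}$. There are at most $\Delta$ later writes, and the product of their binomial factors is at most $M^\Delta$. Every value of $x^+$ that arises is therefore at most

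$$
e^{R'M+o(M)}\,e^{h(2\eta)M}\,\big(18M^3\delta^{-2}\big)^{\Delta+1}=e^{(R'+h(2\eta))M+o(M)},
$$

since $\Delta\ln(1/\delta)=O(M^{4/5})$. By eqn (15), this is less than $n$.

So (∗) applies to every write from the entry write on, including the last one up to time $n$. That is impossible. Every node thus belongs to one of the exceptional sets above, and eqn (16) holds for the Bernoulli source as well. Finally, $M^{O(1)}\delta\le\exp(-M^{1/6})$ for large $M$. □

### H. Remarks

In ART 1 and ART 1ₘ, a nonempty pattern that writes no node also has direct access to its category. It resonates with some $w\subseteq I$, and any node that fails vigilance has $T(a,b)\le T(a,a)<T(|w|,|w|)$. Above the threshold, therefore, almost every presentation proceeds without a reset.

Theorem 2 allows a vanishing fraction of exceptional presentations. For the Bernoulli source, removing all exceptions can cost far more than $e^{RM}$ nodes. Consider a memory of ART 1ₘ with $\alpha>2$ that no pattern changes. The full pattern must be a template, since otherwise it would commit a node. Suppose next that $I$ is nonempty and that $I\cup\{i\}$ is a template, where $i\notin I$. On input $I$ this template passes vigilance and scores higher than every proper subset of $I$, because

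$$
(\alpha-1)|I|-1>(\alpha-1)(|I|-1).
$$

So $I$ must be a template too. By downward induction, such a memory contains all $2^M-1$ nonempty patterns.

## 4. ON THE ADJUSTMENT BETWEEN THE PARAMETERS OF THE TWO ALGORITHMS

The choice function enters Theorems 1 and 2 through a single number. This settles, in the limit of many pixels, how $\alpha$ should be matched to $L$.

**Corollary 1.** *Consider ART 1 with $(L-1)/M\to\lambda$ and ART 1ₘ with parameter $\alpha$. If*

$$
\max\{\alpha,\,1/p\}=\frac{1+\lambda}{p}, \tag{17}
$$

*then for every $\rho$ the two algorithms have the same sizes $\sigma_j$, jump points $R_j$ and threshold $R$. If eqn (17) fails, their thresholds differ for all sufficiently small $\rho$.*

*Proof.* If $\alpha\le1/p$, then $p-(1-y)/\alpha\le py$ for all $y\le1$, and $\theta=\rho p$. So eqns (4), (6) and (7) depend on $\alpha$ only through $\alpha^*=\max\{\alpha,1/p\}$. For ART 1 this number is $(1+\lambda)/p$.

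Conversely, $\theta$ is the larger of $\rho p$ and $p-(1-p)/(\alpha^*-1)$. The second expression is nonnegative and strictly increasing in $\alpha^*$. By Lemma 1(d), $R$ is strictly increasing in $\theta$. □

In finite terms, the adjustment is

$$
\alpha\approx\frac{L-1+M}{pM}. \tag{18}
$$

It does not involve $\rho$, which agrees with the observation of Serrano-Gotarredona and Linares-Barranco (1996). It also accounts for the weaker influence of $L$. All fixed values of $L$ give the same limit laws, and $L$ must be of order $M$ to change them. In contrast, fixed values of $\alpha$ move $\theta$ over the whole interval $[\rho p,\,p)$.

Two examples with $p=1/2$ illustrate the laws.

- Let $\rho=0.4$, with any fixed $L$ or any $\alpha\le2$. The template sizes are $0.5M$, $0.25M$ and $0.2M$. The number of categories is asymptotic to $n/2$ for $0<\tau<R_2\approx0.063$, and to $n/3$ for $R_2<\tau<R\approx0.164$.
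- Let $\rho\le1/2$, with $L\sim M/2$ or $\alpha=3$. Then $\sigma_j=(1+3^{1-j})/4$. The limit of $K(n)/n$ takes each of the values $1,\frac12,\frac13,\dots$ in turn. The jumps occur near $0.057,\ 0.119,\ 0.165,\dots$ and accumulate at $R\approx0.216$.

The equivalence concerns the number and size of the templates and the learning threshold. We do not claim that the two algorithms store the same templates.

## 5. EXTENDING THE RESULTS TO REPEATED LISTS AND FINITE CHIPS

In this section the source has constant weight $m=\lfloor pM\rfloor$, and the selection rule is arbitrary.

### (a) A List Presented Repeatedly

Once a pattern has been presented, it contains a template. That template can only shrink, and by (P1) it keeps at least $r(m)$ pixels. By (P2) it remains admissible for the pattern. Hence no node is committed after the first pass through a list. The number $K(n)$ in Theorems 1 and 2 is therefore also the *final* number of categories when the $n$ patterns are presented repeatedly until learning stops.

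### (b) A Finite Category Layer

Let the chip have $N=\lceil e^{\nu M}\rceil$ category nodes, with $\nu>0$. Once all are committed, it may update any node that passes vigilance, or discard the input. Say that a pattern is *coded* if it contains the template of a committed node and that template has at least $\rho m$ pixels.

**Corollary 2.** *Suppose that $\theta=\rho p$, as holds for every fixed $L$ and every $\alpha\le1/p$. Then $R=h(\rho p)-p\,h(\rho)$.*

(a) *If $\nu<R$, any $N$ templates code only an exponentially small fraction of the patterns.*

(b) *If $\nu>R$, the expected fraction of uncoded patterns is exponentially small after $N$ presentations and at all later times.*

*Proof.* Part (a) is the count in the proof of Theorem 3.

For (b), templates only shrink and keep at least $\rho m$ pixels, so a coded pattern stays coded. The uncoded fraction $u_t$ after $t$ presentations is therefore nonincreasing. No shortage of nodes occurs during the first $N$ presentations, and in that period every uncoded input writes a node. Hence

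$$
N\,\mathbb E\,u_N\le\sum_{t=1}^N\mathbb E\,u_{t-1}\le\mathbb E\,C(N)\le Ne^{-cM},
$$

by Theorem 2(a). □

## 6. CONCLUSIONS

On the two random sources studied here, fast-learning ART 1 and ART 1ₘ begin to recognize new patterns at the exponential scale where this first becomes possible for any memory of the same fidelity. Below that scale, their category counts follow an explicit step law. Replacing the division by a subtraction changes neither result once the parameters are matched by eqn (17). For constant weight patterns, errors in ranking the admissible nodes change neither result either.

The results are asymptotic in $M$, and they use the symmetry of the source among pixels. Above the threshold, Theorem 2 bounds the number of categories but does not determine its exponent. In particular, we have not decided whether an unlimited network, trained forever on constant weight patterns, commits only $e^{RM+o(M)}$ nodes.

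## APPENDIX

We prove Lemma 1. Let $\Phi(y)=\max\{py,\ \rho p,\ p-(1-y)/\alpha\}$, so that $\sigma_{j+1}=\Phi(\sigma_j)$.

(a) The map $\Phi$ is nondecreasing and has Lipschitz constant at most $q=\max\{p,1/\alpha\}<1$. By eqn (4), $\Phi(\theta)=\theta$. Hence $0\le\sigma_{j+1}-\theta\le q(\sigma_j-\theta)$.

(b) The function $F$ is defined on the compact convex set where $0\le x\le y$ and $0\le p-x\le1-y$, with its boundary values given by continuity. The map $(x,y)\mapsto y\,h(x/y)$ is jointly concave, so $F$ is jointly convex. Strict concavity of $h$ shows that $F\ge0$, that $F$ vanishes exactly when $x=py$, and that $F$ is strictly convex in $x$.

For $\theta\le y\le1$, it follows that $\Phi(y)$ is the unique minimizer of $F(\cdot,y)$ under the constraints

$$
x\ge\rho p,\qquad x\ge p-(1-y)/\alpha. \tag{A.1}
$$

These constraints are linear in $(x,y)$, so the minimum $\psi(y)=F(\Phi(y),y)$ is convex in $y$. It is also continuous and nonnegative, and $\psi(1)=0$. It is therefore nonincreasing. By (a), $R_j=\psi(\sigma_j)$ is nondecreasing and tends to $\psi(\theta)=R$. Finally, $R>0$ because $\theta\ne p\theta$.

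(c) Let $F_{p'}$ denote eqn (5) with $p'$ in place of $p$. For every possible overlap $a$, Stirling's formula gives

$$
P_m(|I\cap z|=a)=\frac{\binom ba\binom{M-b}{m-a}}{\binom Mm}=\exp\big(-MF_{m/M}(a/M,\,b/M)+O(\ln M)\big). \tag{A.2}
$$

The function $F_{p'}(x,y)$ is jointly continuous in $(p',x,y)$ on a compact domain. This gives the last assertion of (c).

If $a\ge A(m,b)$, every limit point $x$ of $a/M$ satisfies eqn (A.1) with $y=\sigma_j$. Hence $F(x,\sigma_j)\ge R_j$, with equality only for $x=\sigma_{j+1}$. By compactness, $F(x,\sigma_j)-R_j$ has a positive lower bound when $|x-\sigma_{j+1}|\ge\gamma$. Summing eqn (A.2) over at most $M+1$ values of $a$ gives the other two assertions.

(d) We have $P_m(I\supseteq z)=\binom mb\big/\binom Mb$. Its exponent is $F(y,y)=h(y)-p\,h(y/p)$, whose derivative on $(0,p)$ is $\ln\frac{1-y}{p-y}>0$. □
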